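# How Fast Reactive Security Catches Up

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barth et al. showed that a defender who only reacts to observed attacks holds the attacker's return-on-attack within a factor $1+\alpha$ of the best fixed defense after $O(W^2\log|E|/\alpha^2)$ rounds. Here $E$ is the edge set of the attack graph and $W$ is the attack surface of its perimeter. We give a parameter-free reactive strategy that needs only $O(W\Lambda/\alpha^2)$ rounds, where $\Lambda$ is determined by cuts and path lengths. In their setting, $\Lambda$ is at most logarithmic in $W$ and in the length of the longest attack, however many edges there are. The bound is optimal up to a universal constant on every acyclic graph without bottlenecks whose surfaces are powers of two, even among defenders who know the graph. For unit surfaces we also determine the optimal time for such defenders when bottlenecks are present, and we show that hiding the edges can make it exponentially longer.

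## 1 Introduction

An enterprise cannot afford to defend everything, so its security officer must decide where a limited budget goes. One option is to survey the system and fix an allocation in advance. Another is to watch the attacks that arrive and move the budget in response. Barth, Rubinstein, Sundararajan, Mitchell, Song and Bartlett [1] compared these options in a repeated game on an attack graph and proved that the second catches up with the first. Until it does, the enterprise absorbs attacks with an inferior defense. How long must that period last?

The main theorem of [1] bounds the period for a multiplicative-weights defender who learns of an edge only when it is attacked. The attacker's return-on-attack (ROA) is within a factor $1+\alpha$ of its value under the best fixed defense once
$$T\ \ge\ \tfrac{169}{2}\,(1+\alpha^{-1})^2\,W^2\log|E| .$$
The proof assumes that all attack surfaces are at least 1. Tools from online learning improve one factor or the other. Bounds for sparse gains [2] replace $|E|$ by the length $L$ of the longest attack, but keep $W^2$. For known edges, first-order bounds [3, 4] replace $W^2$ by $W$, but keep a dependence on the number of edges. None of these results says how long a given system requires.

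Our main result is a reactive strategy that converges in $O(W\Lambda/\alpha^2)$ rounds. The parameter $\Lambda$ measures how many edges the attacker can keep in contention at once, discounted by their surfaces. When surfaces are at least 1, it is at most $\ln(2+LW)$ and can be much smaller. The strategy is told nothing about the graph, the horizon or $\alpha$. Its analysis rests on a regret bound that counts only the edges that are close to the best edge at the same time.

We then prove lower bounds that hold graph by graph. On every acyclic system without bottlenecks whose distinct surfaces differ by factors of at least two, no defender converges faster by more than a universal constant, even with full knowledge of the system. With bottlenecks, that knowledge can be worth a great deal, and we quantify its value for unit surfaces.

**Organization.** Section 2 recalls the model and defines $\Lambda$. Section 3 evaluates the bound on examples. Section 4 gives the algorithm and the main theorems. Section 5 measures the value of knowing the graph. Section 6 extends the upper bounds. Section 7 discusses earlier work, and Section 8 closes with open questions. The proofs are in the appendices.

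## 2 Formal Model

We work in the model of [1].

**System.** A system is a finite directed graph $(V,E)$, possibly with parallel edges, with a start vertex $s$, an attack surface $w(e)>0$ for each edge, and a nonnegative reward for each vertex. An *attack* is a nonempty simple path from $s$. We discard edges that lie on no attack. We write $W$ for the total surface of the edges leaving $s$, $w_{\min}$ for the smallest surface, and $L$ for the largest number of edges in an attack.

**Payoff and Cost.** A defense is a function $d:E\to[0,\infty)$ with $\sum_e d(e)\le B$. An attack $a$ earns the rewards of its vertices and costs
$$\operatorname{cost}(a,d)=\sum_e d(e)\,g_a(e),\qquad g_a(e)=\mathbf 1[e\in a]/w(e).$$
The profit of a sequence of attacks is its total payoff minus its total cost. Its ROA is the quotient of the two.

**Repeated Game.** In round $t$ the defender commits to $d_t$. The attacker then picks $a_t$, whose edges and surfaces are revealed. Let $F_t$ be the set of edges revealed in the first $t$ rounds. A *reactive* defender chooses $d_{t+1}$ from the revealed history alone and supports it on $F_t$. An *informed* defender also knows the whole system, may defend any edge, and may adapt in every round. Informed defenders include reactive ones.

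**Objective.** The *score* of an edge is $G_t(e)=\sum_{u\le t}g_{a_u}(e)$. Put
$$M_t=\max_e G_t(e),\qquad A_t=\frac1B\sum_{u\le t}\operatorname{cost}(a_u,d_u).$$
The best fixed (proactive) defense in hindsight inflicts cost $BM_T$. Payoffs do not depend on the defense. Hence the attacker's excess profit relative to that defense, the *regret*, is $B(M_T-A_T)$. Likewise the competitive ratio for ROA is $M_T/A_T$ whenever the total payoff is nonzero.

The *convergence time* $\tau(\alpha)$ of a defender on a system is the infimum of all $T_0$ such that $M_T\le(1+\alpha)A_T$ for every $T\ge T_0$ and every attack sequence. Because each attack uses an edge leaving $s$,
$$t\ \le\sum_{e\text{ leaving }s}w(e)G_t(e)\ \le\ WM_t. \tag{1}$$

**Depth and Breadth.** For $\theta\ge w_{\min}$, let $E_{\le\theta}$ be the set of edges of surface at most $\theta$. Its *depth* $L_\theta$ is the largest number of its edges on one attack. Its *breadth* $C_\theta$ is the least total surface of a set of edges that meets every attack using $E_{\le\theta}$. Define
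$$\Lambda=\max_{\theta\ge w_{\min}}\ \frac1\theta\ln\Big(2+\frac{L_\theta C_\theta}{\theta}\Big).$$
The maximum is attained at one of the surfaces. In an acyclic graph, it can be found by longest-path and minimum-cut computations. Since $w_{\min}\le C_\theta\le\min\{W,\theta|E|\}$,
$$\frac{\ln 3}{w_{\min}}\ \le\ \Lambda\ \le\ \frac{\ln\big(2+\min\{LW/w_{\min},\,|E|^2\}\big)}{w_{\min}}. \tag{2}$$

**Bottlenecks.** An edge $e$ with tail $u$ is *exposed* if $u=s$ or if every $s$–$u$ cut has total surface at least $2w(e)$. Otherwise it lies behind a bottleneck. A system is *regular* if it is acyclic, it has at least two edges, all its edges are exposed, and its distinct surfaces differ by factors of at least two.

## 3 Case Studies

The following systems are regular. By Section 4, their optimal convergence time for small $\alpha$ is $\Theta(W\Lambda/\alpha^2)$.

**Perimeter Defense.** Join $s$ to each of $n\ge2$ gateways by two unit edges. Behind each gateway place any number of hosts, each reached by one unit edge. Then $W=2n$ and $L\le2$, so the optimal time is $\Theta(n\log n/\alpha^2)$ regardless of the number of hosts. The bound of [1] is of order $n^2\log|E|/\alpha^2$. The sparse and first-order bounds give $n^2/\alpha^2$ and $n\log|E|/\alpha^2$.

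**Defense in Depth.** Arrange $n$ layers in series, each a pair of parallel edges of surface $\theta\ge2$. End with one unit edge into a database. Then $W=2\theta$ and $\Lambda=\max\{\ln3,\ \theta^{-1}\ln(2n+4)\}$. The optimal time is $\Theta((\theta+\log n)/\alpha^2)$, whereas the bound of [1] is of order $\theta^2\log(2n)/\alpha^2$.

## 4 Reactive Security

Our defender funds only edges whose scores are near the maximum. It tunes itself to the number of such edges.

**Contenders.** Let $b_t=\max_{e\in F_t}1/w(e)$. Let $m_t$ be the largest number $2^j$, $j\in\mathbb Z$, that is at most $M_t$. For $\kappa>0$, the *contenders* at time $t$ are
$$N_t(\kappa)=\big\{e\in F_t:\ G_t(e)>M_t-\tfrac32\sqrt{\kappa m_t}\big\}.$$
Call $\kappa$ *admissible at time $t$* if $\kappa\ge b_t$ and either $\kappa\ge m_t/4$ or
$$\sum_{e\in N_t(\kappa)}\frac1{\exp(\kappa w(e))-1}\ \le\ 1. \tag{3}$$
With unit surfaces, (3) reads $\kappa\ge\ln(1+|N_t(\kappa)|)$. The left side of (3) is lower semicontinuous in $\kappa$, so the admissible numbers form a closed set. That set contains all large numbers.

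**Algorithm 1** (a reactive strategy that funds the contenders). Allocate nothing in round 1. After round $t\ge1$:

1. Let $\kappa_t$ be the least number admissible at time $t$, subject to $\kappa_t\ge\kappa_{t-1}$ if $t>1$ and $m_t=m_{t-1}$.
2. If $\kappa_t\ge m_t/4$, put the whole budget on an edge of maximum score.
3. Otherwise, with $\kappa=\kappa_t$ and $m=m_t$, set
$$R=\sqrt{\kappa m},\qquad \phi_e(x)=\frac{\exp\big(\kappa w(e)\max\{x,0\}/R\big)-1}{\exp(\kappa w(e))-1}. \tag{4}$$
Find $\lambda$ with $\sum_{e\in F_t}\phi_e(G_t(e)-\lambda)=1$. Divide the budget over $F_t$ in proportion to
$$q(e)=\tfrac12\phi_e\big(G_t(e)-\lambda\big)+\tfrac12\phi_e\big(G_t(e)+1/w(e)-\lambda\big).$$

**Theorems.** We first bound the attacker's excess profit.

**Theorem 1.** *The regret of Algorithm 1 is governed by the edges that contend at the same time. Formally, fix any system and any attack sequence of length $T$. For each distinct value $m$ among $m_1,\dots,m_T$, let $\bar\kappa(m)$ be admissible at every $t\le T$ with $m_t=m$. Then*
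$$M_T-A_T\ \le\ b_T+\frac52\sum_m\sqrt{\bar\kappa(m)\,m}.$$
*In particular, if $\kappa$ is admissible at every $t\le T$, then $M_T-A_T\le9\sqrt{\kappa M_T}$.*

**Corollary 2.** *If all surfaces are at least 1 and no attack mounted has more than $L$ edges, then*
$$M_T-A_T=O\Big(\sqrt{M_T\ln(1+4LT/M_T)}\Big)=O\Big(\sqrt{T\ln(1+L)}\Big).$$

The last expression is never of larger order than the $\sqrt{T\log|E|}$ bound of [1], and it matches the order in [2]. The middle expression is smaller when attacks are spread out, which is the case that decides the ROA. We can now state the main result.

**Theorem 3.** *Algorithm 1 becomes competitive in time proportional to $W\Lambda$. Formally, on every system with $|E|>1$, revealed online, and for all $\alpha>0$ simultaneously,*
$$\tau(\alpha)\ \le\ 81\,(1+\alpha^{-1})^2\;W\,\min\Big\{4\Lambda,\ \frac{\ln(1+|E|)}{w_{\min}}\Big\}.$$

**Remark 4.** Theorem 3 allows cycles and arbitrary positive surfaces, and it is unchanged when all surfaces are rescaled. For surfaces at least 1, the second term of the minimum alone divides the bound of [1] by at least $W/2$. By (2), the first term removes the dependence on $|E|$.

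**Lower Bounds.** The lower bound in [1] concerns specially chosen graphs. Ours applies to the system at hand. Let $\Lambda^\circ=\max_{\theta\ge w_{\min}}\theta^{-1}\ln(2+C_\theta/\theta)$, which is $\Lambda$ with the depth omitted.

**Theorem 5.** *On regular systems, no defender converges faster than Algorithm 1 by more than a universal constant. Formally, for $0<\alpha\le 2^{-9}$, every informed defender satisfies*

*(a) $\tau(\alpha)\ge2^{-13}\,W\Lambda^\circ/\alpha^2$ on every acyclic system with $W\ge2w_{\min}$;*

*(b) $\tau(\alpha)\ge2^{-13}\,W\Lambda/\alpha^2$ on every regular system.*

**Remark 6.** We have $\Lambda\le\Lambda^\circ+(\ln L)/w_{\min}\le(1+\ln L)\Lambda^\circ$. So on every system in part (a), whatever its surfaces and bottlenecks, Algorithm 1 is optimal within a factor $O(1+\log L)$. This factor is constant when attacks have bounded length.

## 5 Advantages of Knowing the Graph

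On regular systems, knowing the graph saves at most a constant factor. We now allow arbitrary bottlenecks and take all surfaces equal to 1. Theorem 3 then gives convergence time $O(W\ln(2+LW)/\alpha^2)$ for $\alpha\le1$.

**Known Edges.** An informed defender can ignore every edge behind a bottleneck. Let $K$ be the largest number of exposed edges on one attack.

**Theorem 7.** *Running Algorithm 1 on the exposed edges is optimal among informed defenders. Formally, on every acyclic system with unit surfaces and $W\ge2$, the optimal convergence time is*
$$\Theta\big(W\ln(KW)/\alpha^2\big)\qquad\text{for }0<\alpha\le2^{-9},$$
*and the optimal worst-case regret is $\Theta\big(B\sqrt{T\ln(1+K)}\big)$ for $T\ge256\ln(1+K)$. The constants are universal, and this one strategy attains both orders.*

**Hidden Edges.** A reactive defender cannot trust a bottleneck, because an unseen edge might bypass it.

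**Theorem 8.** *A few hidden edges force the dependence on $L$. Formally, take any acyclic system with unit surfaces and $L\ge2$. Let $k=\lfloor\log_2L\rfloor$ and $0<\alpha\le1/4$. For every reactive defender, one can add one vertex and $k+2$ unit edges so that the new system is acyclic, has perimeter surface $W+2$, has attacks of at most $L+1$ edges, and forces*
$$\tau(\alpha)\ \ge\ \frac{k\,(W+2)}{16\,\alpha^2}.$$

**Remark 9.** Together with Theorem 5(a), this shows that the order in Theorem 3 is optimal near every such system, for a defender who cannot rule out logarithmically many further edges. It also separates the two kinds of defender. Start from a single path of $2^k$ edges. In the enlarged system $K\le k+2$, so an informed defender needs $O(\log(k+2)/\alpha^2)$ rounds. The reactive defender needs $\Omega(k/\alpha^2)$.

## 6 Generalizations

**Horn Clauses.** The proofs of Theorem 1 and Corollary 2 treat an attack as an arbitrary nonempty set of edges. The proof of Theorem 3 uses, in addition, only (1) and the definitions of depth and breadth. All three therefore hold in the Horn-clause model of [1], with $W$ the total surface of the clauses that have no antecedents.

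**Multiple Attackers.** Several simultaneous attackers can be modeled by averaging their vectors $g_a$. More generally, let each round supply any nonzero vector with $0\le g(e)\le1/w(e)$, and reveal its support. The only fact used in the proof of Theorem 1 that can fail is $b_t\le M_t$.

Let $t^*\le T$ be the last time at which it fails. If $t^*=T$, then $M_T-A_T<b_T$. Otherwise $M_{t^*+1}\le2b_{t^*+1}$, and the proof applies from time $t^*+1$ on. So Theorem 1 holds with $2b_T$ in place of $b_T$, and the constant 9 still suffices. The counting arguments behind Corollary 2 and Theorem 3 are linear in the attacks, so both results hold for averaged attacks.

## 7 Related Work

The model, the hidden-edge problem and inequality (1) are due to Barth et al. [1]. Washburn and Wood [5] solve a one-shot game between a path and an inspected edge by minimum cuts. Our use of flows as mixed attacks follows that tradition.

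Kwon and Perchet [2] prove regret of order $\sqrt{T\log L}$ for $L$-sparse gains, including when $L$ is unknown. Their bound does not shrink with the gain of the best expert. The usual first-order analysis of multiplicative weights [3] does, and with (1) it gives time $O(W\log|E|/(w_{\min}\alpha^2))$ when the edges are known. We do not regard that step as new.

Bubeck, Devanur, Huang and Niazadeh [4] treat experts with different ranges $c_i$. Given the ranges, a prior $\pi$ and a parameter $\epsilon$, they bound the regret to an expert of total gain $G_i$ by $\epsilon G_i+O(\epsilon^{-1}c_i\log(1/(\epsilon\pi_i)))$. We take from them the per-edge learning rates and the normalization by a shift $\lambda$. A fixed prior must pay for all the hosts in the first example of Section 3, which Theorem 1 avoids.

Gofer, Cesa-Bianchi, Gentile and Mansour [6] bound regret by the number of experts that lead at some point in the game, whereas Theorem 1 counts contenders at one time. Theorem 8 realizes their branching experts inside an attack graph. Mourtada and Maillard [7] study growing sets of experts, with bounds that depend on how many have arrived. Recent work gives second-order quantile bounds [8]. An algorithm of Cai et al., described in [9], has regret $(1+o(1))\sqrt{T\ln n/2}$ for $n$ experts without knowing the horizon. Against the best expert, these bounds still grow with $n$. We do not match that leading constant when gains are dense.

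Several of our devices are borrowed. Giving lagging experts zero weight is a feature of NormalHedge [10]. Weights that interpolate between linear and exponential growth appear in [11]. Clipping gains at the largest scale seen so far is due to Cutkosky [12]. The staged halving in the proof of Theorem 8 follows Ben-David, Pál and Shalev-Shwartz [13]. From network theory we use only the max-flow min-cut theorem, its integral form, and path decomposition [14].

## 8 Conclusions

A reactive defender can catch up in time proportional to $W\Lambda$, and on regular systems no defender can do better. Within the model, this suggests three lessons.

- The perimeter matters far more than the size of the interior. It enters the convergence time almost linearly, while attack length enters only logarithmically.
- It suffices to fund the edges whose scores are close to the highest.
- With uniform surfaces, a survey of the system helps mainly by certifying bottlenecks.

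Some questions remain. For acyclic systems that are neither regular nor of uniform surface, Remark 6 leaves a gap of $O(1+\log L)$. We prove no lower bounds for graphs with cycles, and none for informed defenders when $W<2w_{\min}$. Our constants are not optimized.

## A Proofs

We first bound the regret with a potential function. We then count contenders to obtain Corollary 2 and Theorem 3.

**The Potential.** Fix $m>0$. For $\kappa>0$, define $R$ and $\phi_e$ by (4) for every $e\in E$, hidden or not. Each $\phi_e$ is continuous, convex and nondecreasing. It vanishes on $(-\infty,0]$ and satisfies $\phi_e(R)=1$. For $G\in\mathbb R^E$, let
$$\Phi_\kappa(G)=\min_{\lambda\in\mathbb R}\Big\{\lambda+\sum_{e\in E}\int_0^{G(e)-\lambda}\phi_e(x)\,dx\Big\}.$$

**Lemma 10.**

*(i) The minimum is attained at the unique $\lambda$ with $\sum_e\phi_e(G(e)-\lambda)=1$, and $\max G-R\le\lambda\le\Phi_\kappa(G)\le\max G$.*

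*(ii) If $G'\le G+c$ in every coordinate, then $\Phi_\kappa(G')\le\Phi_\kappa(G)+c$.*

*(iii) $\Phi_\kappa(G)$ is nonincreasing in $\kappa$.*

*Proof.* The objective is convex in $\lambda$, with derivative $1-\sum_e\phi_e(G(e)-\lambda)$. The sum decreases strictly from $\infty$ to $0$ as $\lambda$ increases to $\max G$. This identifies the minimizer. There each term is at most 1, so $G(e)-\lambda\le R$ for all $e$. The integrals are nonnegative, and they all vanish at $\lambda=\max G$. This proves (i). For (ii), replace $\lambda$ by $\lambda+c$.

For (iii), write $\phi_e(x)=(u^y-1)/(u-1)$ for $0\le x\le R$, where $u=\exp(\kappa w(e))$ and $y=x/R\in[0,1]$. This expression increases with $y$. It is nonincreasing in $u$, because it is a chord slope of the concave function $u\mapsto u^y$. Raising $\kappa$ raises $u$ and lowers $y$, so it does not raise $\phi_e$ on the original interval $[0,R]$. Now evaluate the new objective at the old minimizer. ∎

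**Profit (One Round).** Hidden edges stay below the level $\lambda$ unless they set a new record for $b_t$. This is why the defender can ignore them.

**Lemma 11.** *Suppose $\kappa=\kappa_t<m/4$, where $m=m_t$, and let $\eta=\sqrt{\kappa/m}$. Then*
$$\Phi_\kappa(G_{t+1})-\Phi_\kappa(G_t)\ \le\ \exp(\eta)\,(A_{t+1}-A_t)+b_{t+1}-b_t .$$

*Proof.* The hypothesis gives $b_t\le\kappa<R/2$ and $R<m/2$. By Lemma 10(i) applied to $F_t$, the algorithm's $\lambda$ satisfies
$$\lambda\ge M_t-R>m/2>b_t.$$
Hidden edges have score 0, so this $\lambda$ is also the minimizer for $\Phi_\kappa(G_t)$.

Let $g=g_{a_{t+1}}$ and $\tilde g=\min\{g,b_t\}$ coordinatewise. By Lemma 10(ii),
$$\Phi_\kappa(G_{t+1})\le\Phi_\kappa(G_t+\tilde g)+b_{t+1}-b_t.$$
Bound $\Phi_\kappa(G_t+\tilde g)$ using the same $\lambda$. An edge outside $F_t$ contributes nothing, because $\tilde g(e)<\lambda$. On $F_t$ we have $\tilde g=g$. Put $x_e=G_t(e)-\lambda$. Convexity and monotonicity of $\phi_e$ give
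$$\Phi_\kappa(G_t+\tilde g)-\Phi_\kappa(G_t)\le\sum_{e\in F_t}\int_{x_e}^{x_e+g(e)}\phi_e(x)\,dx\le\sum_{e\in F_t}g(e)q(e)=(A_{t+1}-A_t)\sum_{e\in F_t}q(e).$$

It remains to show that $\sum q(e)\le\exp(\eta)$. Since $\kappa/R=\eta$, definition (4) gives
$$\phi_e\big(x_e+1/w(e)\big)\le\exp(\eta)\,\phi_e(x_e)+\frac{\exp(\eta)-1}{\exp(\kappa w(e))-1}.$$
The left side vanishes unless $G_t(e)>\lambda-b_t$. As $\lambda-b_t>M_t-\frac32R$, it vanishes outside $N_t(\kappa)$. Summing over $N_t(\kappa)$ and using (3) bounds its total by $2\exp(\eta)-1$. Hence $\sum q(e)\le\frac12+\frac12(2\exp(\eta)-1)=\exp(\eta)$. ∎

**Profit (All Rounds).**

*Proof of Theorem 1.* The first round contributes $M_1-A_1\le b_1$. Group the times $1,\dots,T-1$ by the value of $m_t$. Let $t_0,\dots,t_1-1$ be the group with value $m$. Put $\bar\kappa=\bar\kappa(m)$ and $\bar R=\sqrt{\bar\kappa m}$, and let $\Delta$ denote the change from time $t_0$ to time $t_1$. The first claim follows by summing, over the groups, the inequality
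$$\Delta M-\Delta A\le\Delta b+\tfrac52\bar R. \tag{5}$$

To prove (5), note that $M_{t_1}\le2m+b_{t_1}$, that $M_{t_0}\ge\max\{m,b_{t_0}\}$, and that $b_{t_0}\le\bar\kappa$. Therefore
$$\Delta M-\Delta b\le 2m+b_{t_0}-M_{t_0}\le m+\min\{m,\bar\kappa\}. \tag{6}$$
If $\bar\kappa\ge m/4$, the right side is at most $\frac52\bar R$, and (5) follows because $\Delta A\ge0$.

Suppose $\bar\kappa<m/4$. Within the group, $\kappa_t$ is nondecreasing, and by induction it never exceeds $\bar\kappa$. Put $\bar\eta=\sqrt{\bar\kappa/m}$. Sum Lemma 11 over the group, telescope with Lemma 10(iii), and apply Lemma 10(i) at both ends. This gives
$$X:=\Delta M-\Delta b-\bar R\ \le\ \exp(\bar\eta)\,\Delta A.$$
By (6) and $\bar\kappa\le\bar R$, we have $X\le m$. Thus
$$X-\Delta A\le(1-\exp(-\bar\eta))X\le\bar\eta m=\bar R,$$
which proves (5).

For the second claim, we may assume $M_T>81\kappa$, since otherwise $M_T\le9\sqrt{\kappa M_T}$. Then $b_T\le\kappa\le\frac19\sqrt{\kappa M_T}$. Also $\frac52\sum_m\sqrt m\le\frac52(2+\sqrt2)\sqrt{M_T}<8.54\sqrt{M_T}$. Adding the two bounds completes the proof. ∎

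The remaining arguments use one observation, immediate from the definition of $N_t$:
$$\text{if }\kappa<m_t/4,\text{ then every }e\in N_t(\kappa)\text{ has }G_t(e)>M_t/4. \tag{7}$$

*Proof of Corollary 2.* Take $\bar\kappa(m)=\ln(1+4LT/m)$. Since $m\le T$, this exceeds $1\ge b_t$. The scores sum to at most $LT$. So if $\bar\kappa(m)<m/4$, then by (7) there are at most $4LT/m$ contenders, and (3) holds. Thus $\bar\kappa(m)$ is admissible.

For $m=2^{-i}m_T$ we have $\bar\kappa(m)\le(1+i)\bar\kappa(m_T)$. The sum in Theorem 1 is therefore $O\big(\sqrt{m_T\bar\kappa(m_T)}\big)$. Finally, $x\ln(1+4LT/x)$ increases with $x$, we have $m_T\le M_T\le T$, and $b_T\le\min\{1,M_T\}\le\sqrt{M_T}$. ∎

**ROA.**

*Proof of Theorem 3.* Suppose $\kappa$ is admissible at all times, on all attack sequences. If $T\ge81(1+\alpha^{-1})^2W\kappa$, then (1) and Theorem 1 give
$$M_T-A_T\le9\sqrt{\kappa M_T}\le\frac{\alpha}{1+\alpha}M_T.$$
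This is equivalent to $M_T\le(1+\alpha)A_T$. Hence
$$\tau(\alpha)\le81(1+\alpha^{-1})^2\,W\kappa. \tag{8}$$

The value $\kappa=\ln(1+|E|)/w_{\min}$ is always admissible. It is at least $1/w_{\min}$, and it makes each term of (3) at most $1/|E|$.

We show that $\kappa=4\Lambda$ is always admissible too. It is at least $b_t$ by (2), so assume $\kappa<m_t/4$. Let $C$ be a set of edges attaining $C_\theta$. Every attack $a$ satisfies $|a\cap E_{\le\theta}|\le L_\theta\,|a\cap C|$. Summing over rounds gives
$$\sum_{e\in E_{\le\theta}}w(e)G_t(e)\le L_\theta\sum_{e\in C}w(e)G_t(e)\le L_\theta C_\theta M_t.$$
By (7), the contenders in $E_{\le\theta}$ have total surface at most $4L_\theta C_\theta\le4\theta(\exp(\Lambda\theta)-2)$.

For $j\ge0$, put $\theta_j=2^jw_{\min}$ and $y_j=\exp(\Lambda\theta_j)\ge3^{2^j}$. Taking $\theta=2\theta_j$ shows that at most $8(y_j^2-2)$ contenders have surface in $[\theta_j,2\theta_j)$. The left side of (3) is therefore at most
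$$\sum_{j\ge0}\frac{8(y_j^2-2)}{y_j^4-1}\le\sum_{j\ge0}\frac8{y_j^2+1}\le\frac8{10}+8\sum_{i\ge2}9^{-i}<1.\qquad∎$$

## B Lower Bounds

All systems in this appendix are acyclic. We use random attacks under which no edge is better than any other edge of a target set in expectation, yet the scores in that set spread apart. The attacks do not depend on the defender's moves, so the bounds also hold for the expected cost of a randomized defender.

**Hard Sets.** An *attack flow* assigns weights $f(a)\ge0$ to attacks so that $\sum_{a\ni e}f(a)\le w(e)$ for every edge. It *saturates* $e$ if equality holds, and its *value* is $\sum_af(a)$. Any attack flow can be *padded* to value $W$ by adding one-edge attacks until all edges leaving $s$ are saturated.

Suppose an attack is drawn from $f/\nu$, where $\nu$ is the value of $f$. Then each score rises by at most $1/\nu$ in expectation, with equality on saturated edges. Consequently $A_t$ rises by at most $1/\nu$ in expectation, for every defender.

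For a probability vector $\mu$ on a set $S$ of edges, let $\operatorname{Var}_\mu(g)$ be the variance of $g(e)$ when $e\sim\mu$. Call $S$ *$\theta$-hard* if $|S|\ge2$, all surfaces in $S$ are at least $\theta$, and for every $\mu$ with $\max\mu\le3/4$ some attack flow $f_\mu$ saturates all of $S$ and satisfies
$$\sum_af_\mu(a)\operatorname{Var}_\mu(g_a)\ \ge\ \frac1{32\,\theta}. \tag{9}$$
Padding preserves these properties.

**Lemma 12.** *Let $S$ be $\theta$-hard, with all the flows $f_\mu$ of value $\nu$. Let $n=|S|$, $Q=\nu\ln n/\theta$ and $T\ge128Q$. There is a random attack sequence such that, for every informed defender,*
$$\mathbb EA_T\le\frac T\nu,\qquad \mathbb EM_T\ge\frac T\nu\Big(1+\sqrt{\frac Q{512\,T}}\Big).$$
*Consequently, $\tau(\alpha)\ge2^{-10}\,W\ln n/(\theta\alpha^2)$ for $0<\alpha\le2^{-9}$.*

*Proof.* Put $\eta=\theta\sqrt{128Q/T}\le\theta$. For $e\in S$, let $Y_t(e)=G_t(e)-t/\nu$, and define
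$$\Psi_t=\frac1\eta\ln\sum_{e\in S}\exp(\eta Y_t(e)),\qquad \mu_t(e)=\exp\big(\eta(Y_t(e)-\Psi_t)\big).$$
Let $\sigma$ be the first time with $\max\mu_t>3/4$, or $T$ if that is earlier. Draw $a_{t+1}$ from $f_{\mu_t}/\nu$ while $t<\sigma$, and from $f_{\mu_0}/\nu$ afterwards. Then $\mathbb EA_T\le T/\nu$, and each $Y_t(e)$ is a martingale.

We have $\exp(z)\ge1+z+z^2/3$ for $|z|\le1$, and $\ln(1+u/3)\ge u/4$ for $0\le u\le1$. Since $0\le\eta g_a\le1$ on $S$, centering $g_a$ and applying these inequalities gives
$$\frac1\eta\ln\sum_{e\in S}\mu(e)\exp(\eta g_a(e))\ \ge\ \sum_{e\in S}\mu(e)g_a(e)+\frac\eta4\operatorname{Var}_\mu(g_a).$$
By (9), while $t<\sigma$ the conditional expectation of $\Psi_{t+1}-\Psi_t$ is at least $\eta/(128\nu\theta)=\ln n/(\eta T)$. Let $p=\Pr[\sigma=T]$. Since $\Psi_0=\ln n/\eta$, we obtain $\mathbb E\Psi_\sigma\ge(1+p)\ln n/\eta$.

Next, $\max Y_\sigma=\Psi_\sigma+\eta^{-1}\ln\max\mu_\sigma$. We always have $\max\mu_\sigma\ge1/n$. If $\sigma<T$, then $\max\mu_\sigma>3/4\ge n^{-1/2}$. Because $\max Y_t$ is a submartingale,
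$$\mathbb E\max Y_T\ge\mathbb E\max Y_\sigma\ge\Big(1+p-p-\frac{1-p}2\Big)\frac{\ln n}\eta\ge\frac{\ln n}{2\eta}=\frac1\nu\sqrt{\frac{QT}{512}}.$$
This is the bound on $\mathbb EM_T$.

For the last claim, pad the flows so that $\nu=W$. A saturated edge has surface at most $W$, so $Q\ge\ln2$. The integer $T=\lceil Q/(1024\alpha^2)\rceil$ then satisfies $128Q\le T<Q/(512\alpha^2)$. Hence $\mathbb E[M_T-(1+\alpha)A_T]>0$, and some attack sequence has $M_T>(1+\alpha)A_T$. ∎

Let $H$ be the supremum of $\theta^{-1}\ln|S|$ over all $\theta$ and all $\theta$-hard sets $S$. By Lemma 12, every informed defender has
$$\tau(\alpha)\ge2^{-10}\,WH/\alpha^2\qquad(0<\alpha\le2^{-9}). \tag{10}$$
It remains to find hard sets.

**Lemma 13.** *If $W\ge2w_{\min}$, then $H\ge\ln2/w_{\min}$.*

*Proof.* Let $e$ have surface $w_{\min}$, and let $a$ be an attack containing it. Give $a$ weight $w_{\min}$ and pad. Let $e'$ be an edge that leaves $s$ and is not on $a$. If there is none, let $e'$ be the only edge leaving $s$, whose surface is $W\ge2w_{\min}$.

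Both $e$ and $e'$ are saturated, and $g_a(e)-g_a(e')\ge1/(2w_{\min})$. On $S=\{e,e'\}$ we have $\mu(e)\mu(e')\ge3/16$. So the left side of (9) is at least $3/(64w_{\min})$, and $S$ is $w_{\min}$-hard. ∎

**Breadth.**

**Lemma 14.** *If $W\ge2w_{\min}$, then $\Lambda^\circ\le3H$.*

*Proof.* Fix $\theta\ge w_{\min}$. Give each edge outside $E_{\le\theta}$ capacity $\lfloor w(e)/\theta\rfloor$. Give each edge of $E_{\le\theta}$ capacity 1 and redirect it to a new sink. Every surface is at most $2\theta$ times the corresponding capacity. A cut between $s$ and the sink meets every attack that uses $E_{\le\theta}$, so its capacity is at least $C_\theta/(2\theta)$.

An integral maximum flow therefore yields $n\ge C_\theta/(2\theta)$ attacks that end in distinct edges $e_1,\dots,e_n$ of $E_{\le\theta}$ and contain no other edge of $E_{\le\theta}$. Give the $i$th attack weight $w(e_i)\le\theta$. The result is an attack flow that saturates every $e_i$.

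For $j\ge0$, let $S_j$ consist of the $e_i$ with surface in $(2^{-j-1}\theta,\,2^{-j}\theta]$. For $\mu$ on $S_j$ with $\max\mu\le3/4$, the left side of (9) equals
$$\sum_{e\in S_j}\frac{\mu(e)(1-\mu(e))}{w(e)}\ \ge\ \frac{2^j}{4\theta}.$$
So $S_j$ is $2^{-j-1}\theta$-hard if $|S_j|\ge2$. In that case $\ln(1+|S_j|)\le2\ln|S_j|\le2^{-j}\theta H$. The same bound on $\ln(1+|S_j|)$ holds for $|S_j|=1$ by Lemma 13, and trivially for empty $S_j$.

Summing over $j$ gives $\ln(1+n)\le2\theta H$. Using Lemma 13 once more,
$$\ln(2+C_\theta/\theta)\le\ln2+\ln(1+n)\le3\theta H.\qquad∎$$

**Depth.** A single path saturates many edges, but it moves their scores together. To separate them, we need a second route that leaves them saturated. The next lemma provides it.

**Lemma 15.** *Let $P$ be a directed path whose surfaces are all at least $\theta$. Let $e_1,\dots,e_j$, with $j\ge2$, be exposed edges of surface exactly $\theta$ that lie on $P$ in this order. Let $v$ be the tail of $e_j$. With capacities $w$, there is an $s$–$v$ flow of value $2\theta$ that saturates $e_1,\dots,e_{j-1}$.*

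*Proof.* Since $e_1$ is exposed, we can send $\theta$ units from $s$ to its tail. Continue them along $P$ to $v$. By acyclicity the two parts share no edge, so this is a flow saturating $e_1,\dots,e_{j-1}$. Among all such flows of value at most $2\theta$, choose one of largest value, and suppose that value is below $2\theta$.

Delete the reverse arcs of $e_1,\dots,e_{j-1}$ from the residual graph, and let $U$ be the set of vertices still reachable from $s$. Then $v\notin U$, since otherwise we could augment. Let $i\le j$ be the least index such that the tail $u$ of $e_i$ is outside $U$. Let $D$ be the set of vertices from which $u$ can be reached in the system, including $u$. The set $U\cap D$ contains $s$ but neither $u$ nor $v$.

Consider an edge entering $U\cap D$. Its head is in $D$, so its tail is in $D\setminus U$. It is not an $e_k$ with $k<i$, because those edges have tails in $U$. It is not an $e_k$ with $k\ge i$, because by acyclicity those edges have heads outside $D$. It therefore carries no flow, since otherwise its reverse arc would put its tail in $U$.

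Every edge from $U\cap D$ to $D\setminus U$ is saturated. These edges form an $s$–$u$ cut, because every $s$–$u$ path stays in $D$. Since $e_i$ is exposed, their total surface is at least $2\theta$. So the net flow out of $U\cap D$ is at least $2\theta$. That net flow equals the value of the flow, a contradiction. ∎

**Lemma 16.** *Let $P$ be a directed path whose surfaces are all at least $\theta$. Any set $S$ of two or more exposed edges of $P$ with surface exactly $\theta$ is $\theta$-hard, with flows of value $2\theta$.*

*Proof.* List $S$ as $e_1,\dots,e_n$ along $P$, and let $\max\mu\le3/4$. Choose the least $j$ with
$$\rho:=\mu(e_1)+\dots+\mu(e_{j-1})\ge1/8.$$
Then $\rho<7/8$, so $2\le j\le n$.

Decompose the flow of Lemma 15 into paths. Split the weight of each path equally between two attacks. One stops at $v$, and the other continues along $P$ through $e_n$. The continuing attacks have total weight $\theta$, and by acyclicity the edges they add were unused. We obtain an attack flow of value $2\theta$ that saturates $S$.

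Suppose a path meets $S$ in a set of $\mu$-mass $x\in[0,\rho]$. Its continuation has mass $x+1-\rho$. The variances of the two attacks sum to
$$\frac{x(1-x)+(x+1-\rho)(\rho-x)}{\theta^2}\ \ge\ \frac{x(1-\rho)+(1-\rho)(\rho-x)}{\theta^2}=\frac{\rho(1-\rho)}{\theta^2}\ \ge\ \frac7{64\,\theta^2}.$$
The left side of (9) is therefore at least $7/(64\theta)$. ∎

*Proof of Theorem 5.* Part (a) follows from (10) and Lemma 14.

For (b), note first that a regular system has $W\ge2w_{\min}$. Either two edges leave $s$, or some exposed edge lies behind the only edge that does.

Fix $\theta$ and an attack with $L_\theta$ edges in $E_{\le\theta}$. Let $\theta_1<\dots<\theta_r$ be the distinct surfaces of those edges. Let $n_i$ be the largest number of edges of surface $\theta_i$ on a subpath with no edge of smaller surface. Lemma 16, or Lemma 13 if $n_i=1$, gives $\ln(1+n_i)\le2\theta_iH$.

Delete the edges of surface $\theta_1$ from the attack, then those of surface $\theta_2$, and so on. Step $i$ splits each piece into at most $1+n_i$ pieces, counting single vertices as pieces. Hence $1+L_\theta\le\prod_i(1+n_i)$. Regularity gives $\sum_i\theta_i\le2\theta$, so $\ln L_\theta\le4\theta H$. With Lemma 14, we get $\Lambda\le\Lambda^\circ+4H\le7H$. Now apply (10). ∎

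**Unit Surfaces (Known Edges).**

*Proof of Theorem 7.* If $e$ is not exposed, a single edge $e'$ separates its tail from $s$. Then $e'$ precedes $e$ on every attack containing $e$, so $G_t(e')\ge G_t(e)$. Repeating this step leads to an exposed edge. Thus $M_t$ is always attained at an exposed edge.

Run Algorithm 1 on the exposed edges of each attack. These form a nonempty set of size at most $K$, so Corollary 2 gives the upper bound on regret. Their scores sum to at most $Kt\le KWM_t$. By (7), there are at most $4KW$ contenders when $\kappa<m_t/4$. Hence $\ln(1+4KW)$ is always admissible, and (8) gives the upper bound on $\tau$.

For the lower bound on $\tau$, Theorem 5(a) with $C_1=W$ gives $\Omega(W\ln(2+W)/\alpha^2)$. If $K\ge2$, Lemmas 16 and 12 give $\Omega(W\ln K/\alpha^2)$. The larger of the two has the stated order.

For the lower bound on regret, there is a 1-hard set of size $n=\max\{K,2\}$ with flows of value 2. If $K\ge2$, Lemma 16 supplies it. Otherwise take two edges leaving $s$ and give each weight 1 as a one-edge attack. The left side of (9) is then at least $3/8$. Lemma 12 with $\nu=2$ gives $\mathbb E[M_T-A_T]\ge\frac1{32}\sqrt{T\ln n}$ for $T\ge256\ln n$. Finally, $\sqrt{1+K}\le n\le1+K$. ∎

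**Unit Surfaces (Hidden Edges).**

*Proof of Theorem 8.* Take an attack with vertices $s=v_0,\dots,v_{2^k}$. Add a vertex $h$ and two edges from $s$ to $h$. Put $W'=W+2$ and $\ell=\lceil W'/(16\alpha^2)\rceil$, so that $W'\le\ell<W'/(8\alpha^2)$.

We play $k$ stages of $\ell$ rounds each. We maintain a subpath, initially the whole attack, whose first vertex either is $s$ or has an edge from $h$. At the start of a stage, add an edge from $h$ to the midpoint of the subpath. There are now two edge-disjoint attacks, one through each half, each entering via $h$ unless its half starts at $s$. Give each weight 1, pad to value $W'$, and draw $\ell$ independent attacks. Keep the half whose attack was drawn more often, breaking ties arbitrarily.

Let $Z$ be the difference between the two counts in a stage. It is a sum of $\ell$ independent symmetric variables with values in $\{0,\pm1\}$, and $\mathbb EZ^2=2\ell/W'\ge1$. Hence $\mathbb EZ^4\le\mathbb EZ^2+3(\mathbb EZ^2)^2\le4(\mathbb EZ^2)^2$. Hölder's inequality gives
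$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac12\sqrt{\frac{2\ell}{W'}}.$$
The larger count has expectation $\ell/W'+\frac12\mathbb E|Z|$. The edge that remains after $k$ stages lies on the more frequent attack of every stage. With $T=k\ell$,
$$\mathbb EM_T\ge\frac T{W'}\Big(1+\sqrt{\frac{W'}{8\ell}}\Big)>(1+\alpha)\frac T{W'}\ge(1+\alpha)\,\mathbb EA_T.$$

Fix an outcome with $M_T>(1+\alpha)A_T$, together with the $k+2$ edges added in that outcome. A reactive defender sees only the attacks, so it behaves identically if those edges are present from the start. On that fixed system, $\tau(\alpha)\ge T\ge kW'/(16\alpha^2)$.

The system is acyclic, because the only edges into $h$ come from $s$. An attack through $h$ reaches some $v_i$ with $i\ge1$ in two edges, where an original attack takes $i$ edges. So no attack has more than $L+1$ edges. ∎
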